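# Edge memory determines the stability and wandering of bumps in Heaviside neural fields with dynamic connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short term plasticity makes the synapses at the edge of an activity bump depend on where that edge has recently been. With Heaviside firing rates, this dependence prevents linearization. Stability has therefore been studied through a family of linear problems, one for each sign pattern of the edge displacements, and noise-driven motion through formal approximations. We identify the system that replaces the linearization in one-dimensional excitatory/inhibitory fields with facilitation and depression of any strength and speed. It is a nonlinear, scale invariant equation for the edges and the synaptic layers they sweep. We prove that a bump with transversal threshold crossings is exponentially stable, up to translation, if and only if this edge system decays exponentially. On a ring with weak, smooth, homogeneous additive noise that is nondegenerate at the edges, the position of every such stable bump converges on the diffusive timescale to a Brownian motion, whose variance is set by the edge system. For weak plasticity we compute the threshold of oscillatory instability to first order. This disproves a conjecture of Cihak and Kilpatrick: a bump can be stable although all sixteen sign patterns have unstable complex eigenvalues. Indeed, the sixteen linear problems do not determine stability. For weak and slow plasticity we obtain an explicit stability condition, the diffusion coefficient, and the mean blurring kernel of the plasticity profiles, which is not Gaussian.

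**Key words.** neural fields, short term plasticity, bump attractor, nonsmooth stability, invariance principle

**AMS subject classifications.** 35Q92, 35B35, 60F17, 92C20

## 1. Introduction

A continuous quantity can be held in working memory as the position of a localized bump of neural activity [9, 19]. The memory survives if the bump is stable, and its accuracy is limited by the rate at which noise moves the bump. Short term plasticity (STP) affects both properties, since active neurons strengthen or deplete their own synapses [12, 17, 18].

Neural fields with Heaviside firing rates are a standard setting for these questions. With static synapses, stability reduces to a matrix problem at the edges of the bump [3, 6]. With STP, the stationary synaptic profiles jump at those edges, and the equations have no linearization. Kilpatrick and Bressloff [4, 13] obtained sufficient conditions for instability by assuming that each edge displacement keeps its sign. This excludes oscillatory perturbations, so it cannot establish stability. The same piecewise structure appears in recent work on astrocytes and plastic delays [15, 16].

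Oscillations cannot be ignored when excitatory (E) and inhibitory (I) populations are modeled separately, because they are one of the main ways in which bumps collapse. For such a model, Cihak and Kilpatrick [7] derived sixteen linear problems, one for each choice of signs at the four edges. They conjectured that the bump is unstable whenever all sixteen have complex eigenvalues with positive real part [7, Section 3.2 and Appendix B]. They also suggested that a fuller theory might be obtained by switching among these problems.

The stochastic theory meets the same obstacle. Formal expansions predict Brownian wandering [14], and rigorous results exist for smooth firing rates [1, 2, 11]. Those proofs use a linearized operator or a smooth phase map. For the Heaviside model with STP, Cihak and Kilpatrick observed that noise blurs the synaptic profiles, and they closed their equations with a heuristic Gaussian blurring kernel.

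We show that both problems are governed by the exact dynamics of this blurred layer. After stating the model in section 2, we magnify the neighborhood of each edge to obtain the *edge system*. Its growth exponent gives a necessary and sufficient condition for the exponential stability of any bump with transversal edges (Theorem 3.3). For weak plasticity we find the oscillatory threshold (Theorem 3.5). We then disprove the conjecture, using the kernels and time constants of [7], and construct two networks with the same sixteen linear problems and opposite stability (Theorem 3.6). In section 4 we prove that every exponentially stable bump on a ring wanders as a Brownian motion, under smooth, homogeneous, nondegenerate additive noise (Theorem 4.1). Theorems 3.3 and 4.1 require neither weak plasticity nor a separation of timescales. When plasticity is both weak and slow, the stability condition, diffusion coefficient and blur become explicit (Theorem 4.3).

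## 2. The Model

Let $\Omega$ be the line or a circle. For $n\in\{E,I\}$ we consider

$$\tau_n\,du_n=\Big[-u_n+\sum_m w_{nm}*\big(r_m(1+q_m)\chi_m\big)\Big]dt+\sqrt\epsilon\,dW_n,\qquad \chi_n=H(u_n-\theta_n),\tag{2.1}$$

$$\tau_{qn}\partial_tq_n=-q_n+\beta_n(q_{n0}-q_n)\chi_n,\qquad \tau_{rn}\partial_tr_n=1-r_n-\alpha_nr_n(1+q_n)\chi_n.\tag{2.2}$$

Here $u_n$ is the synaptic input, $q_n$ describes facilitation, $r_n$ describes depression, and $H$ is the Heaviside function. The kernels $w_{nm}$ are even, bounded and Lipschitz, and they carry the sign of the connection. Time constants are positive and $\alpha_n,\beta_n,q_{n0}\ge0$. A single population is also allowed. For $\epsilon=0$ this is the model of [7]. Until section 4, $W$ is any continuous $C^1(\Omega)$-valued path with $W(0)=0$, and stability refers to $\epsilon=0$.

The synaptic state $z_n=(q_n,r_n)$ takes values in the invariant rectangle $[0,q_{n0}]\times[0,1]$. We write (2.2) as $\partial_tz_n=F_n(z_n,\chi_n)$ and denote the efficacy by $s(z)=r(1+q)$. An inactive synapse relaxes to $z^0=(0,1)$. An active one relaxes to $z_n^1=(Q_n,R_n)$, where

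$$Q_n=\frac{\beta_nq_{n0}}{1+\beta_n},\qquad R_n=\frac1{1+\alpha_n(1+Q_n)},\qquad S_n:=s(z_n^1).$$

Subtracting two copies of (2.2), first for $q$ and then for $r$, shows that synapses forget their past:

$$|z-\tilde z|(t)\le Ce^{-ct}|z-\tilde z|(0)+C\int_0^te^{-c(t-t')}|\chi-\tilde\chi|(t')\,dt'.\tag{2.3}$$

The positive constants $C,c$ may change from line to line.

## 3. Deterministic Analysis

### 3.1. Stationary Solutions

A *bump* is a stationary solution $\Phi_0$ with $z_n=z_n^1$ on $[-a_n,a_n]$, $z_n=z^0$ elsewhere, and

$$u_n=U_n(x)=\sum_mS_m\int_{-a_m}^{a_m}w_{nm}(x-x')\,dx'.$$

We require that each population has two distinct edges, with $U_n>\theta_n$ between them and $U_n<\theta_n$ outside. The crossings must be transversal, so that $G_n:=-U_n'(a_n)>0$. On the line we also require $\limsup_{|x|\to\infty}U_n<\theta_n$.

Differences of states $Y=(u,z)$ are measured in the norm $\|u\|_{C^1}+\|z\|_{L^1}$. The translates $\Phi_h$ satisfy $\|\Phi_h-\Phi_0\|\le C|h|$, because $U_n'$ is Lipschitz. Put $\operatorname{dist}Y=\inf_h\|Y-\Phi_h\|$. The bump is *exponentially stable* if
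$$\operatorname{dist}Y(t)\le Ce^{-ct}\operatorname{dist}Y(0)$$
for all sufficiently close initial states. It is *unstable* if solutions starting arbitrarily close leave a fixed neighborhood of the family $\{\Phi_h\}$.

We label edges by $j=(n,\pm)$, with position $x_j=\pm a_n$ and outward direction $\nu_j=\pm1$. An edge inherits the parameters of its population, so we write $\tau_j$, $S_j$, $w_{jl}$ and so on. In a small ball $\mathcal U$ about $\Phi_0$, the only threshold crossings are points $x_j+\nu_jk_j$ with $k_j$ small. For states within distance $\rho$ of $\Phi_0$, the mean value theorem gives

$$k_j=\frac{(u_j-U_j)(x_j)}{G_j}+O(\rho^2),\qquad |k_j-\tilde k_j|\le C|(u_j-\tilde u_j)(x_j)|+C\rho\|Y-\tilde Y\|.\tag{3.1}$$

Moreover, $\|\chi-\tilde\chi\|_{L^1}\le C|k-\tilde k|$ and $\|w*g\|_{C^1}\le C\|g\|_{L^1}$. The vector field of (2.1)–(2.2) is therefore Lipschitz on $\mathcal U$. Picard iteration in $u$, with (2.2) solved pointwise, gives a unique solution for as long as it stays in $\mathcal U$ or its translates.

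**Lemma 3.1.** *Two solutions in $\mathcal U$ with the same noise satisfy*
$$\|Y-\tilde Y\|(t)\le Ce^{-ct}\|Y-\tilde Y\|(0)+C\int_0^te^{-c(t-t')}|k-\tilde k|(t')\,dt'.$$

*Proof.* Integrating (2.3) in space gives the bound for $z-\tilde z$. The difference $u_n-\tilde u_n$ relaxes at rate $1/\tau_n$ under a forcing whose $C^1$ norm is at most $C(\|z-\tilde z\|_{L^1}+|k-\tilde k|)$. ∎

### 3.2. The Edge System

Attach to each edge an outward displacement $\kappa_j$ and a synaptic layer $Z_j(\xi)$, where $\xi\in\mathbb R$ is the outward coordinate. The *step at $h$* is the layer equal to $z_j^1$ for $\xi<h$ and to $z^0$ for $\xi>h$. We allow all layers that take values in the synaptic rectangle and differ from a step by an integrable function. The edge system is

$$\begin{aligned}d\kappa&=(A\kappa+By)\,dt+d\Xi,\\ \partial_tZ_j&=F_j\big(Z_j,H(\kappa_j-\xi)\big),\qquad y_j=\int_{-\infty}^{\kappa_j}\big(s(Z_j)-S_j\big)\,d\xi,\end{aligned}\tag{3.2}$$

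with
$$B_{jl}=\frac{w_{jl}(x_j-x_l)}{\tau_jG_j},\qquad A=B\operatorname{diag}(S_j)-\operatorname{diag}(1/\tau_j),\qquad \Xi_j(t)=\frac{W_j(x_j,t)}{\tau_jG_j}.$$
Thus $y_j$ is the excess output of those synapses behind edge $j$ that have not yet saturated.

The system is globally Lipschitz in the norm $|\kappa|+\sum_j\|Z_j\|_{L^1}$, and (2.3) gives the analogue of Lemma 3.1. Since $U_j'(x_j)=-\nu_jG_j$, we have $A\nu=0$. Hence the system is invariant under translating each $\kappa_j$ and its layer by $h\nu_j$. Without noise it has equilibria $\mathcal X_h$, consisting of $\kappa=h\nu$ and the steps at $h\nu_j$. It is also invariant under the dilations
$$(\kappa,Z(\xi),\Xi)\mapsto(\rho\kappa,Z(\xi/\rho),\rho\,\Xi),\qquad\rho>0.$$
Its nonlinearity is therefore equally strong at every amplitude.

A solution *forced by $f$* is one with $f\,dt$ added to $d\kappa$.

**Lemma 3.2.** *Fix $T,M>0$, and suppose that $\|Y(0)-\Phi_0\|+\sqrt\epsilon\sup_{t\le T}\|W\|_{C^1}\le\rho$ with $\rho$ small. Let $z^\circ$ be a synaptic profile that agrees with the stationary one at distance more than $M\rho$ from the edges. There is a forcing $f$, with $|f(t)|\le Ce^{-ct}\|z(0)-z^\circ\|_{L^1}$, for which the following holds.*

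*Let $(\kappa,Z)$ solve (3.2) with noise $\sqrt\epsilon\,\Xi$ and forcing $f$, starting from $k(0)$ and the layers of $z^\circ$ at the edges. Then on $[0,T]$,*
$$\|Y-\Phi_0\|\le C'\rho,\qquad |k-\kappa|\le C'\rho^2 .$$
*If $z^\circ=z(0)$, the layers of $z(t)$ also differ from $Z(t)$ by at most $C'\rho^2$ in $L^1$. The constant $C'$ depends on $T$ and $M$, but $C$ and $c$ do not.*

*Proof.* The first bound is Gronwall's inequality. Let $z^\circ(t)$ evolve under the true activity $\chi$. By (2.3), replacing $z$ with $z^\circ$ changes the drift in (2.1) by at most $Ce^{-ct}\|z(0)-z^\circ\|_{L^1}$. Let $\tau_jG_jf_j$ be the part of the drift at $x_j$ removed in this way.

The function $s(z_m^\circ)\chi_m-S_m1_{[-a_m,a_m]}$ is bounded and is supported within $C'\rho$ of the edges. Its integral near edge $l$ is exactly $S_lk_l+y_l$, where $y_l$ is computed from the path $k_l$. Replacing $w_{jl}(x_j-x)$ by $w_{jl}(x_j-x_l)$ on this support costs $C'\rho^2$.

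Now evaluate (2.1) at $x_j$ and use (3.1). It follows that $k$ solves the integral form of the forced edge system up to an error $C'\rho^2$. Gronwall's inequality and (2.3) finish the proof. ∎

### 3.3. A Necessary and Sufficient Condition for Stability

For an edge state $\mathcal X=(\kappa,Z)$, put $N=\inf_h\|\mathcal X-\mathcal X_h\|$. Let $g(t)$ be the supremum of $N(t)/N(0)$ over all noiseless solutions that are not equilibria. This function is locally bounded and submultiplicative, so the exponent

$$\Lambda=\lim_{t\to\infty}\frac{\log g(t)}t=\inf_{t>0}\frac{\log g(t)}t$$

exists.

**Theorem 3.3.** *A bump is exponentially stable if and only if $\Lambda<0$. In that case every nearby solution converges exponentially to a single translate of the bump.*

*Proof.* Suppose $\Lambda<0$, and choose $T_0$ with $g(T_0)\le\frac12$. By Gronwall's inequality, a forced solution obeys
$$N(t+T_0)\le\tfrac12N(t)+C\int_t^{t+T_0}|f|.$$
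Let $\rho=\|Y(0)-\Phi_0\|$. Apply Lemma 3.2 on $[0,T]$ with $z^\circ$ stationary, and extend $f$ by zero. Then $N(t)\le C\rho e^{-ct}$. Since $|\dot\kappa|\le CN+|f|$, there is $h=O(\rho)$ with $|\kappa(t)-h\nu|\le C\rho e^{-ct}$. These constants do not depend on $T$. Lemma 3.1 with $\tilde Y=\Phi_h$ gives
$$\|Y(T)-\Phi_h\|\le C\rho e^{-cT}+C'\rho^2 .$$
The right side is at most $\rho/2$ if we take $T$ large and then $\rho$ small. Iteration gives exponential decay, and the successive shifts $h$ are geometrically summable.

Conversely, suppose the bump is exponentially stable. Take an edge state whose layers agree with steps outside a compact set, translated so that $\|\mathcal X-\mathcal X_0\|\le2N(0)$. For small $\rho$, define $Y(0)$ by inserting the layers $Z_j(\xi/\rho)$ at the edges and adding to $U$ the function $\rho\psi$, where $\psi$ is smooth with $\psi_j(x_j)=G_j\kappa_j$ and $\|\psi\|_{C^1}\le C|\kappa|$. Then $\operatorname{dist}Y(0)\le C\rho N(0)$. For each fixed $t$, Lemma 3.2, (3.1) and dilation invariance give
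$$\rho N(t)\le C\operatorname{dist}Y(t)+O(\rho^2)\le Ce^{-ct}\rho N(0)+O(\rho^2).$$
Divide by $\rho$ and let $\rho\to0$. Such edge states are dense and the flow is continuous, so $g(t)\le Ce^{-ct}$. ∎

In applications it is enough to study step initial layers. By (2.3), any solution has the same $\kappa$ as a solution that starts from the steps at $0$ and has a forcing
$$|f(t)|\le Ce^{-ct}\|\mathcal X(0)-\mathcal X_0\|.\tag{3.3}$$
Our first application shows that Amari's criterion [3] survives facilitation of any strength and speed.

**Proposition 3.4.** *Consider one population with either facilitation only ($\alpha=0$), or depression only ($q_0=0$) with $0<\alpha\le3$ and $\alpha\tau_r<(1+\alpha)\tau$. The bump is exponentially stable if and only if $w(2a)<0$.*

*Proof.* Choose time units with $\tau=1$ and start from steps. The function $p_\pm=s(Z_\pm)/S-1$ lies between $0$ and $1/S-1$. In the active region it decays at rate $b=(1+\beta)/\tau_q$ or $b=(1+\alpha)/\tau_r$. Put $v_\pm=y_\pm/S$, $M=\sum_\pm(\kappa_\pm+v_\pm)$ and $\mu=-Sw(2a)/G$. For almost every $t$,
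$$\dot\kappa_\pm=v_\pm-\mu M,\qquad \dot v_\pm=-bv_\pm+\bar p_\pm\dot\kappa_\pm,$$
with $\bar p_\pm(t)$ between $0$ and $1/S-1$. If $\mu\le0$, then $\kappa_\pm=-e^{-2\mu t}$, $v_\pm=0$ is a solution that does not decay. Now let $\mu>0$.

For facilitation, set $J_\pm=-\int_{-\infty}^{\kappa_\pm}p_\pm(\xi)(\kappa_\pm-\xi)\,d\xi$. Then $\dot J=-bJ-v\dot\kappa$, and $J\ge v^2/2$ because $-1\le p\le0$. Direct differentiation gives
$$\mathcal V=\tfrac\mu2M^2+\sum_\pm\big[(1+b)J-\tfrac12v^2\big],\qquad \dot{\mathcal V}=-\sum_\pm\big[(1+\bar p)\dot\kappa^2+b(1+b)J\big].$$

For depression, we have $\alpha<b$. With $K=(1+b)/\alpha>1$,
$$\mathcal V=\tfrac\mu2M^2+\tfrac{K-1}2\sum_\pm v^2,\qquad \dot{\mathcal V}=-\sum_\pm\big[(1+\bar p)\dot\kappa^2-(1+b+K\bar p)v\dot\kappa+Kbv^2\big].$$
The quadratic form is affine in $\bar p$. It is positive definite at $\bar p=\alpha$ because $\alpha<b$, and at $\bar p=0$ because $\alpha(1+b)<4b$.

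Since $\mu M=v-\dot\kappa$, both cases give $\dot{\mathcal V}\le-c\mathcal V$. With the forcing (3.3), this becomes $\dot{\mathcal V}\le-c\mathcal V+C|f|^2$. Hence $\kappa$ converges exponentially to a multiple of $\nu$, with a bound proportional to $\|\mathcal X(0)-\mathcal X_0\|$. By (2.3) the layers follow, so $\Lambda<0$. ∎

### 3.4. Oscillatory Perturbations

We now take weak plasticity, $q_{n0}=\delta\hat q_n$ and $\alpha_n=\delta\hat\alpha_n$, with $\beta_n$, the kernels and all time constants fixed. Consider bumps whose half-widths converge, as $\delta\to0$, to those of a bump without plasticity. Assume that the limiting matrix $A_0$ has eigenvalues $0$, $\pm i\omega$ with $\omega>0$, and one negative eigenvalue. Assume also that the eigenvalue $\lambda_\delta$ of $A$ near $i\omega$ satisfies $\operatorname{Re}\lambda_\delta=\sigma\delta+o(\delta)$. With $\Pi$ the spectral projection of $A_0$ at $i\omega$, define
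$$c_n=\Big(i\omega+\frac1{\tau_n}\Big)\sum_{j=(n,\pm)}\Pi_{jj},\qquad \hat Q_n=\frac{\beta_n\hat q_n}{1+\beta_n},\qquad b_{qn}=\frac{1+\beta_n}{\tau_{qn}},\qquad b_{rn}=\frac1{\tau_{rn}}.$$

To describe the layer swept by an oscillating edge, let $p(\xi,t)$ be the time-periodic solution of
$$\partial_tp=-bp\quad(\xi<\kappa(t)),\qquad \partial_tp=b'(1-p)\quad(\xi>\kappa(t)),\tag{3.4}$$
for $\kappa(t)=\cos\omega t$. Its output has first harmonic
$$\mathcal H(b',b)=\frac\omega\pi\int_0^{2\pi/\omega}e^{-i\omega t}\int_{-\infty}^{\cos\omega t}p\,d\xi\,dt .$$
Appendix A expresses this as a single explicit integral and shows that $\mathcal H(b,b)=\frac12\,i\omega/(i\omega+b)$.

**Theorem 3.5.** *In this setting, let*
$$\Lambda_1=\sigma+\sum_n\operatorname{Re}\Big(c_n\big[\hat\alpha_n\mathcal H(b_{rn},b_{rn})-\hat Q_n\mathcal H(1/\tau_{qn},b_{qn})\big]\Big).\tag{3.5}$$
*For all small $\delta>0$, the bump is exponentially stable if $\Lambda_1<0$ and unstable if $\Lambda_1>0$.*

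*Proof.* We use Krylov–Bogoliubov averaging. Give $z$ the weight $1/\delta$ in the norm. Since $F_n(z,1)-F_n(z,0)=O(\delta)$, the constants in Lemma 3.1 and in $\|\Phi_h-\Phi_0\|\le C|h|$ are independent of $\delta$. Translate so that $\rho=\|Y(0)-\Phi_0\|=\operatorname{dist}Y(0)$. With $z^\circ$ stationary, the forcing in Lemma 3.2 is $O(\delta\rho e^{-ct})$.

Let $v$ and $\ell^*$ be right and left eigenvectors of $A$ for $\lambda_\delta$, with $|v|=1$ and $\ell^*v=1$. Put $\zeta=2\ell^*k$. This amplitude is translation invariant, because $\ell^*\nu=0$. Fix $T$ and let $t_*=T/\delta$. We claim that
$$|\zeta(t_*)|=e^{\Lambda_1T}|\zeta(0)|+o(1)\rho,\qquad \operatorname{dist}Y(t_*)\le C|\zeta(t_*)|+o(1)\rho.\tag{3.6}$$
Here $C$ is independent of $T$, and $o(1)\to0$ as $\delta\to0$, uniformly for $\rho\le\rho_0(\delta,T)$. By Lemma 3.2 we may replace $k$ by $\kappa$ when proving this. Constants in the $O$ terms below may depend on $T$.

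We have $|y(t)|\le C\delta\sup_{[0,t]}|\kappa|$ and $\|e^{At}\|\le Ce^{C\delta t}$. Hence $\kappa=O(\rho)$ on $[0,t_*]$. Decompose $\kappa=\operatorname{Re}(\zeta v)+X\nu+\kappa^s$ along the eigenspaces of $A$. Then
$$\dot\zeta=\lambda_\delta\zeta+2\ell^*(By+f),\qquad \dot X=O(\delta\rho),\qquad \kappa^s=O(\rho e^{-ct}+\delta\rho).\tag{3.7}$$
In the swept layer, which has length $O(\rho)$,
$$s(Z_j)-S_j=\delta(\hat\alpha_jp^r-\hat Q_jp^q)+O(\delta^2).$$
Here $p^r$ and $p^q$ solve (3.4) for the path $\kappa_j$, with rates $(b',b)=(b_{rj},b_{rj})$ and $(1/\tau_{qj},b_{qj})$.

Let $P=2\pi/\omega$, fix a large $T_1$, and take $t\ge2T_1$. By (3.7), for $t'\in[t-T_1,t+P]$ the path $\kappa_j(t')$ equals a constant plus $\operatorname{Re}(\zeta(t)v_je^{i\omega(t'-t)})$, up to an error $\rho\,[O(e^{-cT_1})+o(1)]$. The estimate (2.3) also holds for (3.4). So on $[t,t+P]$, $y_j/\delta$ equals the periodic response to this sinusoid, with an error of the same form. By dilation invariance, that response is proportional to the amplitude.

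Integrate (3.7) over one period, using $(\ell^*B)_jv_j\to(i\omega+1/\tau_j)\Pi_{jj}$. The result is
$$|\zeta(t+P)|=(1+\delta P\Lambda_1)|\zeta(t)|+\delta\rho\,[O(e^{-cT_1})+o(1)].$$
Iterate over $O(1/\delta)$ periods, then let $\delta\to0$ and afterwards $T_1\to\infty$. The initial interval $[0,2T_1]$ changes $|\zeta|$ by only $O(\delta T_1\rho)$. This proves the first part of (3.6). The second follows from (3.7) and Lemma 3.1 with $\tilde Y=\Phi_{X(t_*)}$.

If $\Lambda_1<0$, take $T$ large and then $\delta$ small. Since $|\zeta(0)|\le C\rho$, (3.6) gives $\operatorname{dist}Y(t_*)\le\rho/2$, and iteration proves stability.

If $\Lambda_1>0$, take $e^{\Lambda_1T}=3$. For $M$ large and independent of $\delta$, the set $\{0<\operatorname{dist}Y\le M|\zeta|\}$ contains states arbitrarily close to the bump, obtained by perturbing $u$ alone. For small $\delta$, (3.6) shows that each step of length $t_*$ preserves this set and at least doubles $|\zeta|$, as long as $\rho\le\rho_0$. The solution must therefore leave the $\rho_0$-neighborhood. ∎

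We compare this with the sign analysis. In [7, Eq. (3.7)], each edge is declared to be displaced inward or outward. Apart from negative relaxation rates, the eigenvalues of each of the sixteen resulting systems are the roots of
$$\det\big[\operatorname{diag}(\lambda+1/\tau_j)-B\operatorname{diag}(g_j(\lambda))\big]=0.\tag{3.8}$$
For an inward edge $g_j=S_j$, and for an outward edge
$$g_j(\lambda)=1+\frac{R_j\beta_jq_{j0}}{\tau_{qj}\lambda+1+\beta_j}-\frac{(1+Q_j)\alpha_j}{\tau_{rj}\lambda+1/R_j}.$$

**Theorem 3.6.** *Take $\Omega=\mathbb R$, $\tau_E=\tau_I=1$, and the kernels of [7, Table 1],*
$$w_{EE}=0.5e^{-|x|},\qquad w_{IE}=-w_{EI}=0.15e^{-|x|/2},\qquad w_{II}=-0.01e^{-|x|/2}.$$
*Each of the following occurs for suitable thresholds in $(0,0.5)$ and suitable small $q_{n0},\alpha_n$. In (a) and (b), the remaining parameters have their tabulated values $\beta_n=0.01$, $\tau_{qn}=250$, $\tau_{rn}=150$.*

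*(a) All sixteen systems have a nonreal pair of eigenvalues with positive real part, and the bump is exponentially stable.*

*(b) In all sixteen systems, every eigenvalue other than a simple zero has negative real part, and the bump is unstable.*

*(c) Two networks that differ only in their facilitation parameters have the same bump and the same sixteen systems. The bump is exponentially stable in one and unstable in the other.*

*Proof.* Appendix A constructs a bump to which Theorem 3.5 applies, with $\sigma$ freely adjustable through the thresholds. For $b_q=1.01/250$, it also proves three facts:

1. For each $n$, $\operatorname{Re}(c_n\mathcal H(b,b))$ has a constant nonzero sign on $0<b\le1$.
2. $\operatorname{Re}(c_I\mathcal H(b',b_q))$ is strictly decreasing in $b'$.
3. $\operatorname{Re}\big(c_E[\mathcal H(b_q,b_q)-\mathcal H(1/250,b_q)]\big)>0$.

As $\delta\to0$, $g_j\to1$ uniformly near the closed right half-plane. Hence (3.8) has one simple root near each of $0,\pm i\omega$, and all other roots have negative real part. The root near $0$ is exactly $0$, because $g_j(0)=S_j$. By first-order perturbation theory and reflection symmetry, the root near $i\omega$ has real part
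$$\delta\sigma+\delta\sum_{j=(n,\pm)\text{ outward}}\operatorname{Re}\Big(c_n\big[\hat\alpha_n\mathcal H(b_{rn},b_{rn})-\hat Q_n\mathcal H(b_{qn},b_{qn})\big]\Big)+o(\delta).\tag{3.9}$$

Put plasticity on one population $n$ only, with $\hat q_n=1$. By fact 1, we can choose $\hat\alpha_n>0$ so that the summand in (3.9) vanishes. All sixteen real parts then equal $\delta\sigma+o(\delta)$, while
$$\Lambda_1=\sigma+\hat Q_n\operatorname{Re}\big(c_n[\mathcal H(b_q,b_q)-\mathcal H(1/250,b_q)]\big).$$
For $n=I$, fact 2 allows $\Lambda_1<0<\sigma$, which proves (a). For $n=E$, fact 3 allows $\sigma<0<\Lambda_1$, which proves (b).

For (c), use facilitation on I and no other plasticity. The bump and the sixteen systems then depend on $(\beta_I,q_{I0},\tau_{qI})$ only through $Q_I$ and $b_{qI}$. Keep these fixed, with $b_{qI}=b_q$, and take $\beta_I=0.01$ in one network and $\beta_I=1$ in the other. The rates $1/\tau_{qI}$ differ, so by fact 2 the values of $\Lambda_1$ differ. Choose $\sigma$ so that they have opposite signs. ∎

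Part (a) disproves the conjecture of [7]. Part (c) shows that no rule based only on the sixteen systems, including one that switches among them, can decide stability in general. They do not record the rate at which a synapse recovers after an edge has left it.

## 4. Stochastic Bump Motion

Let $\Omega$ be a circle. We take $W=(W_E,W_I)$ to be a Wiener process with values in $C^1(\Omega)^2$. We assume that it is *homogeneous*, meaning that its law is invariant under $x\mapsto\pm x+h$. We also assume that it is *nondegenerate*, meaning that the edge noise $\Xi(1)$ has a nonsingular covariance matrix. The populations may be correlated. We write $\|\cdot\|_p$ for $L^p$ norms of random variables.

### 4.1. Weak Noise and Long Times

Start the field at $\Phi_0$, and let $\Delta_\epsilon(t)\in\mathbb R$ be the midpoint of the active E interval, followed continuously. Start the noisy edge system (3.2) at $\mathcal X_0$, and put $X=\frac12(\kappa_{E+}-\kappa_{E-})$.

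**Theorem 4.1.** *Suppose that the bump is exponentially stable and the noise is as above.*

*(a) As $\epsilon\to0$, $k/\sqrt\epsilon\to\kappa$, and the layers of $z$, magnified by $1/\sqrt\epsilon$, converge in $L^1$ to $Z$. The convergence is almost sure and locally uniform in time.*

*(b) The limit $D=\lim_{t\to\infty}\mathbb EX(t)^2/t$ exists, and $0<D<\infty$.*

*(c) For each $T$, with probability tending to one, the solution exists and satisfies $\operatorname{dist}Y\le C\epsilon^{1/4}$ up to time $T/\epsilon$. The process $\Delta_\epsilon(t/\epsilon)$ converges in law in $C[0,T]$ to a Brownian motion with variance $Dt$.*

Part (a) is Lemma 3.2 with dilation invariance. It does not imply (c), since errors of order $\epsilon$ per unit time accumulate to order one by time $1/\epsilon$. To control them, we show that the field forgets its initial shape at a rate independent of $\epsilon$.

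**Lemma 4.2.** *Let $(x_m)$ be a Markov chain on a Polish space with metric $d$ and base point $o$, and put $V=d(\cdot,o)$. Suppose that step $m$ also produces a displacement $\eta_m$, and that the conditional law of $(x_m,\eta_m)$ given the past depends only on $x_{m-1}$. Put $\Sigma_L=\eta_1+\dots+\eta_L$. Assume the following, with $0\le\vartheta\le1$.*

*(H1) $V(x_m)\le\frac12V(x_{m-1})+\upsilon_m$ and $|\eta_m|\le C(V(x_{m-1})+\upsilon_m)$, where $\upsilon_m$ is independent of the past and $\|\upsilon_m\|_8\le C$.*

*(H2) For an integer $m_0$, large in terms of the constants $C,c$, the first $m_0$ steps from any $x,\tilde x$ can be coupled as follows. Write $d=d(x,\tilde x)$. Outside an event of probability at most $\min(Cd,1-\frac12e^{-Cd^2})+\vartheta$,*
$$d(x_{m_0},\tilde x_{m_0})\le Ce^{-cm_0}d,\qquad \max_{m\le m_0}|\Sigma_m-\tilde\Sigma_m|\le Cd.$$

*(H3) For the chain started at $o$, $\mathbb E\Sigma_L=0$ for all $L$.*

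*Then for the chain started at $o$, all $m\ge0$ and $1\le L_0\le L\le\vartheta^{-1/16}$, the following hold on an enlarged probability space.*

*(i) $\Sigma_{m+L}-\Sigma_m$ is within $C$ in $\|\cdot\|_4$ of a copy of $\Sigma_L$ that is independent of the first $m$ steps.*

*(ii) $\|\Sigma_{m+L}-\Sigma_m\|_4\le C\sqrt L$.*

*(iii) $\Sigma_L$ is within $C\sqrt{L/L_0}$ in $\|\cdot\|_2$ of a sum of independent copies of variables $\Sigma_{L_i}$, where $L_0\le L_i\le2L_0$ and $\sum L_i=L$.*

*The constants depend only on those in the hypotheses and on $m_0$, not on $\vartheta$.*

The proof, in Appendix B, adapts the weak Harris theorem of Hairer, Mattingly and Scheutzow [10]. By (i) and (ii), $v(L)=\mathbb E\Sigma_L^2$ satisfies
$$|v(L+L')-v(L)-v(L')|\le C\sqrt{L+L'}.\tag{4.1}$$
If a nonnegative sequence satisfies (4.1) for all $L,L'$, then $v(L)/L$ converges, by the de Bruijn–Erdős lemma on almost subadditive sequences [8]. Summing (4.1) over successive doublings shows that $v(L)/L$ is within $C/\sqrt L$ of its limit.

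*Proof of Theorem 4.1(b), (c).* **The chain.** Choose $T_0$ so that the noiseless flow halves small values of $\operatorname{dist}Y$ in time $T_0$. On each interval of length $T_0$, switch off the noise if its increment exceeds $\epsilon^{-1/4}$ in $C^1$ somewhere in that interval. By Fernique's theorem, this has probability at most $Ce^{-c/\sqrt\epsilon}$. With probability tending to one, it never happens before time $T/\epsilon$.

Let $x_m$ be $Y(mT_0)$ modulo translation, let $o$ be the bump, and put
$$d=\epsilon^{-1/2}\inf_h\|Y-\tilde Y(\cdot-h)\|,\qquad \Sigma_m=\epsilon^{-1/2}\Delta_\epsilon(mT_0).$$
Comparison with the noiseless flow by Gronwall's inequality gives (H1), with $\upsilon_m$ a multiple of the supremum norm of the retained noise. The same bound controls the displacement within a step. In particular, a set $\{V\le C\epsilon^{-1/4}\}$ is invariant, and the chain is defined on it for all time. Reflection symmetry gives (H3).

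**Coupling.** We use a control, as in the generalized couplings of [5, 10]. It only has to act at the edges. By nondegeneracy, there are linear combinations $e_j$ of the covariance functions $\mathbb E[W(\cdot,1)W_l(x_l,1)]$ that equal $1$ at edge $j$ and $0$ at the other edges. They belong to the Cameron–Martin space of $W(1)$.

Translate two states so that both are within $C\epsilon^{1/4}$ of $\Phi_0$ and $\|Y-\tilde Y\|=\sqrt\epsilon\,d$. Let $J_n(x,t)$ be the convolution term of (2.1) for $Y$ minus that for $\tilde Y$. Drive $Y$ by $W$, and drive $\tilde Y$ by
$$\tilde W(t)=W(t)+\epsilon^{-1/2}\int_0^t\sum_jJ_j(x_j,t')\,e_j\,dt'.$$
Stop the control if $W$ exceeds the truncation level.

The control cancels $J$ at the edges, so $(u_j-\tilde u_j)(x_j)$ decays exactly as $e^{-t/\tau_j}$. Its contribution to (2.1) is at most $C\|J\|_{C^1}$, so Lemma 3.1 still applies. Combining that lemma with (3.1) gives
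$$\|Y-\tilde Y\|(t)\le C\sqrt\epsilon\,d\,e^{-ct}+C\rho\int_0^te^{-c(t-t')}\|Y-\tilde Y\|(t')\,dt',$$
as long as both solutions are within $\rho$ of $\Phi_0$. Fix $\rho$ small. Gronwall's inequality then gives $\|Y-\tilde Y\|(t)\le C\sqrt\epsilon\,d\,e^{-ct}$, with constants independent of $m_0$. For fixed $m_0$ and small $\epsilon$, this bound and Lemma 3.2 keep both solutions within $\rho$ of $\Phi_0$ on $[0,m_0T_0]$.

The squared Cameron–Martin norm of $\tilde W-W$ is therefore at most $Cd^2$. By Girsanov's theorem, so is the relative entropy of the law of $\tilde W$ with respect to that of $W$. The Pinsker and Bretagnolle–Huber inequalities bound their total variation distance by $\min(Cd,1-\frac12e^{-Cd^2})$. Couple $\tilde W$ maximally with a true Wiener process, and let the latter drive the second chain. This proves (H2), where $\vartheta=Cm_0e^{-c/\sqrt\epsilon}$ accounts for truncation.

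**The limit.** Lemma 4.2 now applies for all $L\le T/(\epsilon T_0)$. By (a) and (ii), $\mathbb E\Sigma_L^2\to\mathbb EX(LT_0)^2$ for each fixed $L$. Hence (4.1) holds for the limiting sequence, and there is $D<\infty$ with
$$\Big|\frac{\mathbb EX(LT_0)^2}{LT_0}-D\Big|\le\frac C{\sqrt L}.\tag{4.2}$$
The bound within a step and Fatou's lemma extend the limit to all times.

Take $L=\lfloor t/(\epsilon T_0)\rfloor$. By (iii), $\sqrt\epsilon\,\Sigma_L$ is within $O(L_0^{-1/2})$ in $\|\cdot\|_2$ of $\sqrt\epsilon$ times a sum of independent centered variables with bounded fourth moments. By (4.2), this rescaled sum has variance $Dt+O(L_0^{-1/2})+o(1)$. Apply Lyapunov's central limit theorem as $\epsilon\to0$, and then let $L_0\to\infty$. This gives the Gaussian limit at time $t$. Increments are asymptotically independent and stationary by (i). Tightness follows from (ii) and Kolmogorov's criterion, since the motion within a step is $O(\epsilon^{1/4})$.

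**Positivity of $D$.** Replace the path $\kappa(t')$ by $\kappa(t')+ht'\nu$. By translation invariance and (2.3), this changes $y$ by at most $C|h|$ at all times. The new path therefore solves (3.2) with an adapted drift of size $C|h|$ added to $\Xi$. By the Girsanov and Pinsker bounds, the laws of $X(t)$ and $X(t)+ht$ are within $C|h|\sqrt t$ in total variation. Take $h=c/\sqrt t$, so that this is at most $\frac12$. If $D$ were zero, Chebyshev's inequality would force the distance to tend to $1$. ∎

The limit in (a) is nonlinear however weak the noise is. For one population with depression only, $y_\pm\ge0$ and $\mathbb Ey_\pm>0$ for $t>0$. Taking expectations in (3.2) shows that $\mathbb E(\kappa_++\kappa_-)\ne0$, unless $w(0)+w(2a)=0$. Noise thus biases the width already at order $\sqrt\epsilon$, an effect absent from a centered Ornstein–Uhlenbeck approximation.

### 4.2. Slow Plasticity: Diffusion and Blur

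The parameters in [7] suggest the scaling
$$\alpha_n=\delta\hat\alpha_n,\qquad\beta_n=\delta\hat\beta_n,\qquad\tau_{qn}=\hat\tau_{qn}/\delta,\qquad\tau_{rn}=\hat\tau_{rn}/\delta,$$
with the kernels, $\tau_n$ and $q_{n0}$ fixed. Assume that the half-widths converge to those of a bump without plasticity, whose matrix $A_0$ has a simple zero eigenvalue and all others in the open left half-plane. Its left null vector $\ell$ has entries $\nu_j\ell_n/2$, which we normalize by $\sum_n\ell_n=1$. Let $D_0$ be the variance of $\ell\cdot\Xi(1)$ for this bump. It is the diffusion coefficient without plasticity.

Index the plasticity processes by $p$. For depression on population $n$, put $\hat s_p=\hat\alpha_n$ and $b_p=1/\hat\tau_{rn}$. For facilitation, put $\hat s_p=-\hat\beta_nq_{n0}$ and $b_p=1/\hat\tau_{qn}$. Set $\gamma_p=\ell_n\hat s_p/(2\tau_n)$ and
$$\mathcal E(\lambda)=1-\sum_p\frac{\gamma_p}{\lambda+b_p},\qquad \Gamma=1-\mathcal E(0)=\sum_n\frac{\ell_n}{2\tau_n}\big(\alpha_n\tau_{rn}-\beta_nq_{n0}\tau_{qn}\big).$$

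**Theorem 4.3.** *(a) For small $\delta$, we have $\Lambda>0$ if $\mathcal E$ has a zero with positive real part, and $\Lambda<0$ if $\mathcal E$ has no zero with nonnegative real part.*

*Assume the latter, and let the noise be nondegenerate at the limiting bump.*

*(b) As $\delta\to0$,*
$$D\to\frac{D_0}{(1-\Gamma)^2}.\tag{4.3}$$

*(c) Measure time in units of $1/\delta$ and length in units of $\sqrt{\epsilon/\delta}$. View the profile of process $p$ from a moving edge, normalized to run from $1$ inside to $0$ outside. Let $\epsilon\to0$, then $\delta\to0$, then $t\to\infty$. The mean profile converges, locally in $L^1$, to the step convolved with*
$$\mathcal K_p(\xi)=\int_0^\infty b_pe^{-b_pt'}\,\frac{e^{-\xi^2/2v(t')}}{\sqrt{2\pi v(t')}}\,dt'.\tag{4.4}$$
*Here $v(t')$ is the stationary variance of $X(t)-X(t-t')$ in the linear system*
$$dX=\sum_p\gamma_p(X-X_p)\,dt+\ell\cdot d\Xi,\qquad \dot X_p=b_p(X-X_p).\tag{4.5}$$
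*The kernel $\mathcal K_p$ is never Gaussian.*

*Proof.* **Reduction.** Multiply time in (3.2) by $\delta$ and length by $\sqrt\delta$. This preserves $D$ and the law of $\Xi$. Give $Z$ the weight $1/\delta$ in the norm. With $\hat y=y/\delta$,
$$d\kappa=(\delta^{-1}A\kappa+B\hat y)\,dt+d\Xi.$$
The bounds in Lemma 3.1 and (3.3) now hold for this system uniformly in $\delta$. The rectangle $[0,Q_j]\times[R_j,1]$ is invariant and has size $O(\delta)$. For layers with values in it, $\hat y$ is Lipschitz uniformly in $\delta$.

Start from the steps at $0$, and set $\kappa=0$ at negative times. Solving (2.2) to first order gives
$$\hat y_j(t)=\sum_{p\text{ on }j}\hat s_p\int_0^\infty b_pe^{-b_pt'}\big(\kappa_j(t)-\kappa_j(t-t')\big)_+dt'+O\Big(\delta\sup_{[0,t]}|\kappa|\Big).$$

Write $\kappa=X\nu+\kappa^s$, with $\kappa^s$ in the stable subspace of $A$. This $X$ differs from that of section 4.1 by $O(|\kappa^s|)$. On the stable subspace, $\|e^{At/\delta}\|\le Ce^{-ct/\delta}$. Integration by parts bounds $\int_0^te^{A(t-t')/\delta}d\Xi$ by $C\sup|\Xi|$, and its stable part tends to zero by continuity of $\Xi$. So on bounded intervals $\kappa$ is uniformly bounded, and $\kappa^s\to0$ after an initial layer.

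When $\kappa=X\nu$, opposite edges combine through the identity $x_+-(-x)_+=x$. In addition, $(\ell^TB)_j\to\nu_j\ell_n/(2\tau_n)$. Hence $X$ solves (4.5) with $X_p(0)=0$, up to an error in the drift bounded by
$$C|\kappa^s(t)|+C\int_0^te^{-c(t-t')}|\kappa^s|\,dt'+o(1)\sup_{[0,t]}|\kappa|.\tag{4.6}$$
Thus $X$ converges to the solution of (4.5) on bounded intervals. The lags $X-X_p$ in (4.5) obey a closed linear system with characteristic polynomial $\mathcal E(\lambda)\prod_p(\lambda+b_p)$.

**(a)** Suppose that the lags are stable, and take a noiseless solution with $N(0)=1$. By (3.3) and the reduction, $N(T)\le Ce^{-cT}+o(1)$, uniformly over such solutions. Hence $g(T)\le\frac12$ for some $T$ and all small $\delta$.

Suppose instead that $\mathcal E(\lambda_0)=0$ with $\operatorname{Re}\lambda_0>0$. Take $\kappa(0)=\nu$ and the steps at $0$. Then $\kappa^s=O(\delta\sup_{[0,t]}|X|)$, so (4.6) is $o(1)\sup_{[0,t]}|X|$ for all $t$. Choose $\mu\in(0,\operatorname{Re}\lambda_0)$ different from the real part of every eigenvalue of (4.5).

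If $\Lambda\le0$, then $\sup_te^{-\mu t}|(X,X_p)|$ is finite. The variation of constants formula for the exponential dichotomy at $\mu$ then bounds this supremum uniformly in $\delta$. It also shows that the component of the initial vector along the eigenvalues with real part above $\mu$ is $o(1)$. But that component is fixed and nonzero, since the unperturbed $X$ has Laplace transform $1/(\lambda\mathcal E(\lambda))$, with a pole at $\lambda_0$. Hence $\Lambda>0$ for small $\delta$.

**(b)** Apply Lemma 4.2, with $\vartheta=0$, to the edge system modulo translation, sampled at multiples of $T$ and with layers in the invariant rectangles. Hypothesis (H1) holds uniformly in $\delta$, by $g(T)\le\frac12$, the bound on the stochastic convolution, and Gronwall's inequality.

For (H2), add to the noise of the second copy the drift $B(\hat y-\tilde{\hat y})+\kappa-\tilde\kappa$. Then
$$(\kappa-\tilde\kappa)(t)=e^{-t}e^{At/\delta}(\kappa-\tilde\kappa)(0).$$
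The difference of the layers decays by (2.3), and the control has squared norm at most $Cd^2$. The coupling is completed as before, and (H3) holds by symmetry.

Thus (4.2) holds uniformly in $\delta$. By (ii), second moments at fixed times converge as $\delta\to0$. So $D$ converges to the diffusion coefficient of (4.5). In that system,
$$(1-\Gamma)X+\sum_p\frac{\gamma_p}{b_p}(X-X_p)=\ell\cdot\Xi,$$
and the lags are bounded in mean square. This gives (4.3).

**(c)** By Theorem 4.1(a) and the reduction, the normalized profile converges to
$$\int_0^\infty b_pe^{-b_pt'}\,1\{\nu_j(X(t-t')-X(t))>\xi\}\,dt'.$$
The increments of (4.5) are centered Gaussian variables. Taking expectations and letting $t\to\infty$ gives (4.4). The kurtosis of $\mathcal K_p$ is $3\langle v^2\rangle/\langle v\rangle^2$, where the brackets average against $b_pe^{-b_pt'}$. It exceeds $3$ because $v$ is not constant. ∎

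Formula (4.3) proves, in this regime, the dependence on synaptic polarity reported in [7]. Suppose that $w_{IE}$ and $-w_{EI}$ decrease strictly with distance. For $m\ne n$, put
$$J_n=\frac{w_{nm}(a_n-a_m)-w_{nm}(a_n+a_m)}{\tau_nG_n},$$
so that $J_E<0<J_I$. The odd block of $A_0$ has rows $(-J_E,J_E)$ and $(J_I,-J_I)$. Stability gives $J_E+J_I>0$, and $(\ell_E,\ell_I)=(J_I,J_E)/(J_E+J_I)$. Hence $\ell_E>0>\ell_I$. Also $\Gamma<1$, since $\mathcal E$ has no zero on $[0,\infty)$. Facilitation on E and depression on I therefore reduce the limiting diffusion coefficient, and the other two processes increase it.

When the feedback terms cancel, so that $\mathcal E\equiv1$, we have $v(t')=D_0t'$. The kernel (4.4) is then the two-sided exponential $\sqrt{b_p/2D_0}\,\exp(-|\xi|\sqrt{2b_p/D_0})$.

## 5. Discussion

Near a Heaviside bump, plastic synapses matter through the thin layers that the edges have recently visited. These layers have the same width as the perturbation that creates them, so their shape affects the dynamics at leading order. Retaining them gives one system that decides exponential stability and determines the diffusion of the stored position. The blurring described in [7] for noisy bumps is thus equally important for deterministic oscillations.

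For weak and slow plasticity, the nonlinear contributions of opposite edges cancel in the equation for the position. This explains why linear equations for lagging centroids, of the kind used in [7], describe wandering well in that regime. Formula (4.3) is a rigorous counterpart of the formal reductions in [7, 12, 17].

Several questions remain. We have no closed formula for $\Lambda$ or $D$ in E/I networks with strong plasticity. In general, $\Lambda>0$ is shown only to exclude exponential stability. Escape from a fixed neighborhood is proved in the setting of Theorem 3.5. The counterexamples have weak plasticity and lie near the oscillatory threshold, and we have not estimated the size of the parameter region in which the sign analysis fails. Finally, our noise is additive and smooth in space. The multiplicative factor $\sqrt{|u|}$ used in [7] is not Lipschitz at $u=0$ and is not covered.

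## Appendix A. A Bump at the Oscillatory Threshold

**The harmonic response.** When $b'=b$, the output of (3.4) is $\int_0^\infty be^{-bt'}(\kappa(t)-\kappa(t-t'))_+dt'$. Write $x_+=(x+|x|)/2$. For $\kappa=\cos\omega t$, the absolute value term has period $\pi/\omega$ and no first harmonic. Hence $\mathcal H(b,b)=\frac12\,i\omega/(i\omega+b)$.

In general, the site $\xi=\cos\varphi$ is active for $|\omega t|<\varphi$. Put $\eta=b/\omega$, $e_0=e^{-2b'(\pi-\varphi)/\omega}$ and $e_1=e^{-2\eta\varphi}$. Periodicity fixes the value of $p$ at activation to be
$$p_\varphi(b')=\frac{1-e_0}{1-e_0e_1},$$
which is strictly increasing in $b'$. Therefore
$$\mathcal H(b',b)=\frac1\pi\int_0^\pi p_\varphi(b')\,e^{-\eta\varphi}\,\mathcal I(\varphi)\sin\varphi\,d\varphi,\qquad \mathcal I(\varphi)=\int_{-\varphi}^\varphi e^{-(\eta+i)t}dt=\frac{2\sinh((\eta+i)\varphi)}{\eta+i}.\tag{A.1}$$
We have $\operatorname{Im}\mathcal I=2\int_0^\varphi\sinh(\eta t)\sin t\,dt\in(0,4\sinh\eta\pi)$. Integration by parts gives $\operatorname{Re}\mathcal I=2\cosh(\eta\varphi)\sin\varphi-\eta\operatorname{Im}\mathcal I$. Thus
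$$\operatorname{Re}(c_n\mathcal I)=2\operatorname{Re}c_n\cosh(\eta\varphi)\sin\varphi-(\eta\operatorname{Re}c_n+\operatorname{Im}c_n)\operatorname{Im}\mathcal I.\tag{A.2}$$

**The bump.** Use the kernels of Theorem 3.6 without plasticity. Take $a_E=a_I=a$, put $\varrho=e^{-a}$, and define $\theta_n=U_n(a)$. Then $G_E=(1-\varrho)(0.35+0.5\varrho)$ and $G_I=0.14(1-\varrho)$. On even displacements, $A_0$ acts as
$$\begin{pmatrix}\big(\varrho^2+0.15(1-\varrho)\big)/G_E&-0.15(1+\varrho)/G_E\\ 0.15(1+\varrho)/G_I&-(0.15-0.13\varrho)/G_I\end{pmatrix}.$$
Its trace is a positive multiple of $410\varrho^2-101\varrho-63$, and so has a simple zero at
$$\varrho=\frac{101+\sqrt{113521}}{820}=0.5340\ldots$$
There the diagonal entries are $\pm m$ with $m=1.235\ldots$, and the determinant is $\omega^2=1.297\ldots$. The thresholds are $\theta_E=0.217\ldots$ and $\theta_I=0.130\ldots$. The odd block has eigenvalues $0$ and $0.15(1-\varrho)(1/G_E-1/G_I)<0$.

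We check that this is a bump. The profile $U_I$ is strictly decreasing in $|x|$. For $0<x\le a$,
$$U_E'=-\varrho\sinh x+0.3\sqrt\varrho\,\sinh(x/2)<0.$$
For $x\ge a$, $U_E$ is a convex quadratic in $e^{-x/2}$ that vanishes at $x=\infty$ and equals $\theta_E>0$ at $x=a$. It is therefore below $\theta_E$ for $x>a$.

These conditions persist under small changes of $a$ and $S_n$. The real part of $\lambda_\delta$ is half the even trace, which is smooth in $(a,\delta)$ and has a nonzero derivative in $a$. Changing $a$ by a suitable multiple of $\delta$, with $\theta_n=U_n(a)$, thus produces any prescribed $\sigma$.

The even spectral projection has diagonal entries $(i\omega\pm m)/(2i\omega)$. Hence
$$c_E=\frac{1+m}2+i\,\frac{\omega^2-m}{2\omega}\approx1.118+0.027i,\qquad c_I=\frac{1-m}2+i\,\frac{\omega^2+m}{2\omega}\approx-0.118+1.112i,$$
with errors below $10^{-3}$.

**The three facts.** The sign of $\operatorname{Re}(c_n\mathcal H(b,b))$ is that of $\omega\operatorname{Re}c_n-b\operatorname{Im}c_n$. This proves fact 1.

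For $b=b_q$ we have $\eta<0.004$. By (A.2), $\operatorname{Re}(c_I\mathcal I)<0$ on $(0,\pi)$. Fact 2 follows from (A.1) and the monotonicity of $p_\varphi$.

Similarly, (A.2) gives $\operatorname{Re}(c_E\mathcal I)\ge2\sin\varphi-0.002$. Let $e_0$ and $\bar e_0$ correspond to $b'=1/250$ and $b'=b_q$. Then
$$e^{-\eta\varphi}\big(p_\varphi(b_q)-p_\varphi(1/250)\big)=\frac{e^{-\eta\varphi}(e_0-\bar e_0)(1-e_1)}{(1-e_0e_1)(1-\bar e_0e_1)}.$$
Every exponent here is below $0.03$ in size, and the two rates differ by one percent. The expression is therefore within a factor $2$ of a fixed positive multiple of $\varphi(\pi-\varphi)$. Fact 3 now follows from
$$\int_0^\pi\varphi(\pi-\varphi)\sin\varphi\,(\sin\varphi-0.004)\,d\varphi>0.$$

## Appendix B. Proof of Lemma 4.2

Group the steps into blocks of length $m_0\ge2$, and mark values after one block with a prime. By (H1), $\mathbb EV'\le V/4+M$, with $M\ge1$ independent of $m_0$. Let $C\ge1$ be the constant in (H2), and put $K=4C$ and $p=\frac12e^{-64CM^2}$. Require $Ce^{-cm_0}\le1/(16KM)$. Following [10], define
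$$\Psi=1+\frac p{4M}(V+\tilde V),\qquad \varpi=\big[(1\wedge Kd)\,\Psi\big]^{1/2}.$$
We always have $\mathbb E\Psi'\le(1+p/2)\Psi$. Under the coupling in (H2), there are three cases.

- If $Kd<1$, then $\mathbb E(1\wedge Kd')\le Kd/4+Cd+\vartheta=Kd/2+\vartheta$.
- If $Kd\ge1$ and $V+\tilde V\ge8M$, then $\mathbb E\Psi'\le\frac{1+p}{1+2p}\Psi$.
- If $Kd\ge1$ and $V+\tilde V<8M$, then $d<8M$. With probability at least $p-\vartheta$ we have $Kd'\le\frac12$, so $\mathbb E(1\wedge Kd')\le1-p/2+\vartheta$.

In each case, the Cauchy–Schwarz inequality gives
$$\mathbb E\varpi'\le\theta\varpi+C\sqrt{\vartheta\Psi}$$
with a fixed $\theta<1$. Choose the couplings measurably and apply them block by block, starting from $x$ and $o$. After $k$ blocks,
$$\mathbb E\varpi_k\le C(\theta^k+\sqrt\vartheta)(1+V(x))^{1/2}.$$

Let $\Theta_k$ be the largest difference between the displacements that the two chains accumulate within the next block. By (H2), $\mathbb E(1\wedge\Theta_k)\le C\,\mathbb E\varpi_k+\vartheta$. By (H1), $\|\Theta_k\|_8\le C(1+V(x))$. Hence
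$$\|\Theta_k\|_4\le\big(\mathbb E(1\wedge\Theta_k)\big)^{1/8}\|1+\Theta_k\|_8\le C(1+V(x))^2\big(\theta^{k/8}+\vartheta^{1/16}\big).$$
Summing over blocks, the two total displacements differ by at most $C(1+V(x))^2$ in $\|\cdot\|_4$ for $L\le\vartheta^{-1/16}$. Apply this conditionally on the first $m$ steps, with $x=x_m$. Since $\sup_m\|V(x_m)\|_8\le C$, we obtain (i).

By (i) and (H3),
$$\|\Sigma_{2L}\|_2\le\sqrt2\,\|\Sigma_L\|_2+C,\qquad \|\Sigma_{2L}\|_4\le2^{1/4}\|\Sigma_L\|_4+2\|\Sigma_L\|_2+C.$$
These give $\|\Sigma_L\|_4\le C\sqrt L$ for powers of two. Binary expansion and (i) then give (ii).

For (iii), use (i) to replace $\Sigma_L$ by two independent pieces whose lengths differ by at most one. Repeat on every piece for $\lfloor\log_2(L/L_0)\rfloor$ generations, so that the final lengths lie in $[L_0,2L_0]$. The $2^k$ errors made in generation $k$ can be taken independent. They are centered by (H3), so their sum has norm at most $C2^{k/2}$ in $\|\cdot\|_2$. Summing over generations gives $C\sqrt{L/L_0}$. ∎
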